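# Rounding the semi-definite relaxation of modulus envelope-constrained filters with completely monotone input spectra

Claude

*Autonomous unpublished manuscript*

**Abstract** When upper and lower masks are imposed on the modulus of a complex output, envelope-constrained filter design becomes a non-convex semi-infinite quadratic program. Suppose that the power spectrum of the input is bounded and completely monotone in $|\omega|$, as it is for a coaxial cable. We prove that every feasible point of the semi-definite relaxation can be replaced by one complex filter, of unrestricted order, with exactly the same output envelope. For any $0<\delta\le1$, the cost is a factor $1+\delta$ in input bandwidth and a factor $e^{A/\delta}$ in noise gain, where $A$ is an absolute constant. No extra bandwidth is needed for spectra comparable to a non-increasing doubling function, including rational spectra without real zeros or poles. For these, the relaxation gap is bounded independently of the mask. For spectra that are merely monotone, no uniform bound exists when $\delta<1$.

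**Keywords** Envelope-constrained filter · Non-convex semi-infinite quadratic programming · Semi-definite relaxation · Spectral factorization · Obstacle problem

## 1 Introduction

In the continuous-time envelope-constrained (EC) filter problem, a known pulse $s$ is received in white noise and passed through a filter $u$. The noise gain $\|u\|^2$ is minimized while the output $\psi=s*u$ is kept inside a mask (Evans et al. 1977). Designs with orthonormal bases were developed in Vo et al. (1995), and robust designs in Tseng et al. (2000). Li et al. (2007) lifted both problems to combined semi-definite and semi-infinite programming (SDSIP) problems and proved that the lifting is exact. Their proof uses convexity. Their Remark 1 warns that, without convexity, the lifted problem need not provide even an approximate solution.

Convexity is lost when the mask refers to the physical envelope of a band-pass pulse. The baseband output is then complex, its phase is free, and the constraints are $\xi^-(t)\le|\psi(t)|\le\xi^+(t)$. Two kinds of results bear on this situation. For $m$ lower bounds on moduli and no upper bounds, the semi-definite relaxation is accurate to a factor of order $m$, and this order is sharp (Luo et al. 2007). Such a bound gives nothing for a continuum of constraints, and the rescaling used in its proof does not respect upper masks. On the other hand, the Fejér–Riesz theorem makes magnitude design for finite impulse response filters convex (Wu et al. 1999; Davidson et al. 2002). In the time domain, this argument covers the ideal low-pass channel, where the noise gain depends on $|\psi|$ alone. For a channel with gradual attenuation, the noise gain also depends on the phase.

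In this paper, we show that a good phase exists for a large class of channels. Let $V(s)$ and $V_{\rm rel}(s)$ be the optimal values of the non-convex problem and of its relaxation. If $|\hat s|^2$ is bounded and completely monotone in $|\omega|$, then for every mask and every $0<\delta\le1$,
$$V(s_\delta)\le e^{A/\delta}\,V_{\rm rel}(s).$$
Here $s_\delta$ is the input with its spectrum stretched by $1+\delta$. The constant $A$ does not depend on the channel, the mask or the time horizon, and the mask is not violated at all. For strictly proper rational inputs without zeros or poles on the frequency axis, we deduce that $V(s)\le C(s)V_{\rm rel}(s)$. The filters obtained are complex and belong to $L^2$; their order is not bounded.

The proof rests on a factorization theorem: a sum of squares can be rewritten as a sum of two squares while retaining, at all scales simultaneously, almost the same approximability by analytic functions. The closest result known to us is that of Bony (2005), by which a non-negative $C^{2m}$ function of one variable is a sum of two squares of $C^m$ functions. The minimum-phase factor can likewise lose half of the smoothness of its modulus (see Shirokov 1988). For a rational channel, such a loss could make the noise gain infinite. Starting from a sum of squares, our factorization loses no Sobolev derivatives.

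Section 2 formulates the problems. Section 3 proves the factorization theorem, and Sect. 4 applies it to the relaxation. Section 5 treats specific channels and shows the limits of the result.

## 2 Problem formulations

In this section, we state the non-convex design problems, their relaxation and the assumption on the input.

### 2.1 EC filter with a modulus envelope

Write $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$. Let $s\in L^2(\mathbb R)$ and $S=|\hat s|^2$. Let $0\le\xi^-\le\xi^+\le\infty$ be arbitrary functions on $\mathbb R$. Problem (P) is
$$V(s)=\inf\{\|u\|^2:\ u\in L^2(\mathbb R;\mathbb C),\ \ \xi^-(t)\le|(s*u)(t)|\le\xi^+(t)\ \ \forall t\}.$$
If $S>0$, the possible outputs form a Hilbert space with the norm
$$\|\psi\|_S^2=\frac1{2\pi}\int\frac{|\hat\psi(\omega)|^2}{S(\omega)}\,d\omega=\|u\|^2 .$$
Point evaluations are continuous on this space, since $|\psi(t)|\le\|s\|\,\|\psi\|_S$.

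Causality can be included in the mask. Suppose that $s$ is causal and its Laplace transform is bounded and outer, so that $s$ has minimum phase. By Smirnov's theorem, $u$ is then causal if and only if $\psi=0$ on $(-\infty,0)$.

For $\delta\ge0$, put
$$s_\delta(t)=(1+\delta)s((1+\delta)t),\qquad S_\delta(\omega)=|\hat s_\delta(\omega)|^2=S\Big(\frac{\omega}{1+\delta}\Big).$$

### 2.2 Robust formulation

For a positive weight $\beta$, the robustness margin of an output is
$$\sigma_\beta(\psi)=\inf_{0\le t\le T}\frac{\min\{\xi^+(t)-|\psi(t)|,\ |\psi(t)|-\xi^-(t)\}}{\beta(t)} .$$
The robust problem maximizes $\sigma_\beta$ subject to a bound on $\|u\|^2$. The margin depends only on $|\psi|$.

### 2.3 Semi-definite and semi-infinite relaxation

Let $e_t(\cdot)=\overline{s(t-\cdot)}$. For a positive trace-class operator $Y$ on $L^2(\mathbb R)$, put $\rho_Y(t)=\langle Ye_t,e_t\rangle$. The SDSIP relaxation of (P) is
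$$V_{\rm rel}(s)=\inf\{\operatorname{tr}Y:\ Y\succeq0,\ \ \xi^-(t)^2\le\rho_Y(t)\le\xi^+(t)^2\ \ \forall t\}.$$
Restricting $Y$ to the span of $N$ orthonormal functions gives an $N\times N$ matrix problem of the type solved in Li et al. (2007).

By the spectral theorem, there are filters $u_k$ such that
$$\operatorname{tr}Y=\sum_k\|u_k\|^2,\qquad \rho_Y=\sum_k|s*u_k|^2. \tag{1}$$
Thus the relaxation allows a bank of filters whose output powers are added, and $V_{\rm rel}(s)\le V(s)$.

**Assumption 1** The function $S$ is integrable, and there is a non-zero finite positive measure $w$ on $(0,\infty)$ such that
$$S(\omega)=\int e^{-2y|\omega|}\,dw(y).$$

By Bernstein's theorem, a non-zero integrable spectrum has this form precisely when it is even, bounded and completely monotone on $(0,\infty)$.

## 3 Factorization across a family of strips

In this section, we consider a sum of vector functions that are analytic in strips of different widths. We replace each summand by a scalar function of comparable norm in a slightly narrower strip, without changing the modulus of the sum.

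Write $z=x+iy$, let $dA$ be area measure, and put
$$\|f\|_{(y)}^2=\frac1{2\pi}\int|\hat f(\omega)|^2e^{2y|\omega|}\,d\omega .$$
Fix $0<\gamma\le1/5$ and $K=\gamma^{-2}$. For $n\in\mathbb Z$, define
$$y_n=e^{\gamma n},\quad h_n=y_{n+1}-y_n,\quad L_n=\{y=y_n\},\quad Z_n=\{y_n\le y\le y_{n+1}\}.$$
Then $\gamma y_n\le h_n\le y_n/4$. A *box* in $Z_n$ is a set $I\times[y_n,y_{n+1}]$, where $I$ is an interval of length $y_n$.

Constants may change from line to line. The letter $c$ denotes absolute constants, and $C$ denotes constants at most $e^{c/\gamma}$. The letter $M$ denotes constants that may depend on the data; these do not enter the final estimates.

Let $\Psi_n:\mathbb R\to\mathbb R^d$, $n_0\le n\le n_1$, and put $\Psi=\sum_n\Psi_n$. We call these data *regular* if no $\Psi_n$ vanishes identically, each $\Psi_n$ is holomorphic near the strip $|y|\le y_{n_1+2}$, and
$$|\Psi_n(z)|\le\frac M{1+x^2}\ \text{ on that strip},\qquad |\Psi(x)|\ge\frac1{M(1+x^2)}\ \text{ on }\mathbb R .$$
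The data are assumed regular in Lemmas 3.1–3.3.

Put $F_n=\sum_{j\ge n}\Psi_j$, so that $F_{n_0}=\Psi$ and $F_{n_1+1}=0$. Let $\chi_n(y)$ equal $1$ for $y\le y_n$, equal $0$ for $y\ge y_{n+1}$, and be linear in between. Extend $\Psi$ to the upper half-plane by
$$F(z)=\sum_n\chi_n(y)\Psi_n(z).$$

The plan is to find a scalar function $f$ that dominates $F$ in an averaged sense, has modulus $|\Psi|$ on $\mathbb R$, and is as close to holomorphic as $F$ is. The function $(F\cdot F)/f$, formed with the bilinear product, is then equally close to holomorphic and equals $\bar f$ on $\mathbb R$. These two functions control the two halves of the spectrum of $f|_{\mathbb R}$.

We measure the size of $\Psi_n$ by the positive smooth function
$$\tau_n(x)=\left(\frac1{h_n^2}\int_{y_n-h_n}^{y_{n+1}+h_n}\!\!\int_{\mathbb R}|\Psi_n(x'+i\eta)|^2\operatorname{sech}\frac{x-x'}{y_n}\,dx'd\eta\right)^{1/2}.$$
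For $n\notin[n_0,n_1]$, set $\tau_n=0$.

**Lemma 3.1** *For $n_0\le n\le n_1$, we have $|\Psi_n(z)|\le\tau_n(x)\le M/(1+x^2)$ on $Z_n$, and*
$$|(\log\tau_n)'|\le\frac1{2y_n},\qquad(\log\tau_n)''\ge-\frac1{2y_n^2},\qquad\int\tau_n^2\,dx\le\frac{3\pi}\gamma\|\Psi_n\|^2_{(y_{n+2})}.$$

*Proof* The first inequality follows from the sub-mean value property of $|\Psi_n|^2$ on a disc of radius $h_n$. The decay follows from regularity.

The logarithmic derivative of the kernel is bounded by $1/y_n$. After multiplication by $e^{x^2/(2y_n^2)}$, the kernel is log-convex in $x$. Both properties are preserved under integration against a positive measure.

The last inequality follows from Fubini's and Plancherel's theorems, because $y_{n+1}+h_n\le y_{n+2}$. □

Let $P$ be the Poisson integral of $\log|\Psi|$. By regularity, $P+2\log|z+i|$ is bounded. Denote the Green function and Green potentials of the upper half-plane by
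$$G(z,\zeta)=\log\left|\frac{z-\bar\zeta}{z-\zeta}\right|,\qquad G[\mu](z)=\int G(z,\zeta)\,d\mu(\zeta).$$

**Lemma 3.2** *There is a continuous function*
$$v=P+G[q\,dA]+\sum_{n=n_0}^{n_1+1}G[\mu_n]$$
*on the upper half-plane with the following properties.*

(i) *$0\le v-P\le M$ and $|F|\le2e^v$.*

(ii) *The density $q$ vanishes outside $Z_{n_0}\cup\dots\cup Z_{n_1}$, and almost everywhere on $Z_n$,*
$$0\le q\le cK\tau_ne^{-v}y^{-2}\le cy^{-2}.$$

(iii) *Each $\mu_n$ is a non-atomic positive measure supported in the closed set*
$$E_n=\{z\in L_n:\ e^{v(z)}\le K\max(\tau_{n-1}(x),\tau_n(x))\}.$$

*Proof* We construct an obstacle and take its least superharmonic majorant.

Fix a smooth real function $b$, compactly supported in $(0,1/2)$, such that $a=b^2$ satisfies $a\le2$ and $a(1/3)=2$. For $n_0\le n\le n_1$, write $r=(y-y_n)/h_n$ and $d_n(y)=\operatorname{dist}(y,[y_n,y_{n+1}])$. Let $\Lambda(z)$ be the maximum of those of the following functions that are defined at $z$:

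- (a) $P$, everywhere;
- (b) $\log|\Psi(z)|$, for $0\le y\le y_{n_0}$;
- (c) $\log(|F_n|+a(r)\tau_n)$ for $0\le r\le\frac23$, and $\log(|F_{n+1}|+a(1-r)\tau_n)$ for $\frac13\le r\le1$;
- (d) $\log(K\tau_n)-Rd_n+d_n^2/y_n^2$, for $d_n\le h_n$.

The constant $R$ is chosen so large that (d) is less than $P$ where $d_n=h_n$. This is possible by the decay of $\tau_n$.

Since $|F_n-F_{n+1}|\le\tau_n$ on $Z_n$, the first function in (c) is strictly below the second at $r=2/3$. The reverse holds at $r=1/3$. Near $L_n$, the pieces (b) and (c) join to form $\log|F_n|$. Thus $\Lambda$ is continuous, and locally it is a maximum of functions defined on a full neighbourhood.

On $Z_n$, we have $K\tau_n\le e^\Lambda$ and $|F|\le e^\Lambda+\tau_n$. Consequently $|F|\le2e^\Lambda$ on the whole upper half-plane.

The function $\Lambda-P$ is non-negative and bounded. In the strip $0<y<y_{n_0}$, the function $\log|\Psi|-P$ is subharmonic and bounded above, and it vanishes on $\mathbb R$. The maximum principle therefore gives
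$$0\le\Lambda-P\le M\min(y,1).$$

A bounded continuous function has a least superharmonic majorant. This majorant is continuous, and it is harmonic wherever it exceeds the function (Heinonen et al. 1993, Chap. 8). Let $v-P$ be this majorant of $\Lambda-P$. Then $0\le v-P\le M\min(y,1)$, which gives (i). The Riesz decomposition yields $v-P=G[\mu]$, where $\mu=-\Delta v/(2\pi)$. The measure $\mu$ is supported in $\{v=\Lambda\}$. It has no atoms, because its potential is bounded.

We need the following form of the Lewy–Stampacchia inequality: on any open set and for any constant $\kappa\ge0$,
$$\Delta\Lambda\ge-\kappa\quad\Longrightarrow\quad\Delta v\ge-\kappa. \tag{2}$$
To see this, take a closed disc in the open set and solve $\Delta\tilde v=-\kappa$ there with boundary values $v$. Then $\tilde v\ge\Lambda$ in the disc. Replacing $v$ by $\min(v,\tilde v)$ in the disc gives another superharmonic majorant, so $v\le\tilde v$. Hence $v+\kappa|z|^2/4$ is subharmonic, which proves (2).

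Let $z_0$ be a point with $v(z_0)=\Lambda(z_0)$. Near $z_0$, only the functions attaining the maximum at $z_0$ matter. The functions (a) and (b) are subharmonic. By Lemma 3.1, so is (d) outside its own zone $Z_n$.

If $z_0$ lies outside all the zones $Z_{n_0},\dots,Z_{n_1}$, it follows from (2) that $\mu=0$ near $z_0$. The same holds if $z_0\in L_n\setminus E_n$, since the functions (d) with indices $n-1$ and $n$ do not attain the maximum there. Taking $\mu_n=\mu|_{L_n}$ proves (iii).

Finally, let $z_0$ be interior to $Z_n$. If (d) with index $n$ attains the maximum, its Laplacian is at least $-1/(2y_n^2)$, and $K\tau_ne^{-v}=1$ at $z_0$.

Suppose that a function $\log(|W|+a\tau_n)$ from (c) attains the maximum, where $W=F_n$ or $F_{n+1}$. Then $|W|\ge(K-2)\tau_n>0$ at $z_0$. We use $\Delta\log|W|\ge0$ together with the elementary inequality
$$\Delta\log(e^\alpha+e^{\alpha'})\ge\frac{e^\alpha\Delta\alpha+e^{\alpha'}\Delta\alpha'}{e^\alpha+e^{\alpha'}}.$$
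For $\varepsilon>0$, we have $(a+\varepsilon)(\log(a+\varepsilon))''\ge a''-4b'^2\ge-c$. Apply the inequality with $a+\varepsilon$ in place of $a$ and let $\varepsilon\to0$. Near $z_0$, this gives
$$\Delta\log(|W|+a\tau_n)\ge-\frac{c\,\tau_n}{h_n^2(|W|+a\tau_n)} .$$
Since $h_n^{-2}\le Ky_n^{-2}$, continuity and (2) prove (ii). □

We would like to exponentiate $v$ together with a conjugate function. The masses of $\mu$ would make the result multivalued. The next lemma removes this obstruction. It replaces the area mass by dipoles and the line masses by unit atoms.

**Lemma 3.3** *There is a function $f=Oe^U/B$ on the upper half-plane, where $O$ is holomorphic and zero-free, $U$ is continuous with $\bar\partial U=\pi iyq$, and $B$ is a Blaschke product with simple zeros in $\bigcup E_n$, such that:*

(i) *$f$ is holomorphic near $\mathbb R$, and $|f|=|\Psi|$ on $\mathbb R$.*

(ii) *With $\Theta=|f|e^{-v}$ and $r_\zeta=\lim_{z\to\zeta}(z-\zeta)f(z)$, every box $Q\subset Z_n$, $n\in\mathbb Z$, satisfies*
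$$\int_Q(\Theta+\Theta^{-1})\,dA\le Cy_n^2,\qquad\sum_{\zeta\in Q,\ B(\zeta)=0}e^{-v(\zeta)}|r_\zeta|\le Cy_n .$$

*Proof* Let $O$ be holomorphic with $|O|=e^P$. It continues across $\mathbb R$, since $\log|\Psi|$ is real analytic.

*The area mass.* For $\zeta$ with $\eta=\operatorname{Im}\zeta>0$, put
$$b_\zeta=\frac{z-\zeta}{z-\bar\zeta},\qquad k(z,\zeta)=\frac{b_\zeta^{-1}-b_\zeta}2=\frac{i\eta}{z-\zeta}+\frac{i\eta}{z-\bar\zeta}.$$
If $b_\zeta=e^{-G+i\phi}$ with $|\phi|\le\pi$, then $\operatorname{Re}k=\sinh G\cos\phi$. Where $|b_\zeta|\ge1/2$, this gives
$$|\operatorname{Re}k-G|\le cG\,|1-b_\zeta|^2\le\frac{c\,y\eta^3}{|z-\bar\zeta|^4}.$$
Where $|b_\zeta|<1/2$, the heights $\eta$ and $y$ are comparable, $|z-\zeta|\le cy$, and $|\operatorname{Re}k-G|\le cy/|z-\zeta|$. Integrating these estimates over the upper half-plane, we obtain
$$\int|\operatorname{Re}k(z,\zeta)-G(z,\zeta)|\,\eta^{-2}dA(\zeta)\le c. \tag{3}$$

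Define
$$U(z)=\int\big(k(z,\zeta)-k(0,\zeta)\big)q(\zeta)\,dA(\zeta).$$
The integral converges, because $q$ is bounded and supported in a strip on which the kernel difference is $O(|\zeta|^{-2})$ at infinity. The function $U$ is continuous, and $\bar\partial U=\pi iyq$. It is holomorphic near $\mathbb R$ and purely imaginary on $\mathbb R$. By (3) and Lemma 3.2(ii),
$$|\operatorname{Re}U-G[q\,dA]|\le c. \tag{4}$$

*The line masses.* Let $m_j$ be a continuous distribution function of $\mu_j$ along $L_j$. Put
$$\nu_j=d\lfloor m_j\rfloor,\qquad\theta_j=m_j-\lfloor m_j\rfloor\in[0,1).$$
The measure $\nu_j$ is a locally finite sum of unit atoms in $\operatorname{supp}\mu_j$. For $z\notin L_j$, integration by parts gives
$$D_j(z):=G[\nu_j](z)-G[\mu_j](z)=\int\theta_j(x')\,\partial_{x'}G(z,x'+iy_j)\,dx'. \tag{5}$$
As a function of $x'$, the Green function increases from $0$ to its maximum and then decreases to $0$. Therefore
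$$|D_j(z)|\le\log\frac{y+y_j}{|y-y_j|}. \tag{6}$$
For $j\notin[n_0,n_1+1]$, set $\theta_j=D_j=0$.

By (6), the atoms satisfy the Blaschke condition. Let $B$ be their Blaschke product. It continues across $\mathbb R$ with modulus one, so (i) holds. Moreover,
$$\log\Theta=\operatorname{Re}U-G[q\,dA]+\sum_jD_j .$$

Choose $j$ with $|\log(y/y_j)|\le\gamma/2$. By (6),
$$\sum_{l\ne j}|D_l(z)|\le2\sum_{l\ge1}\log\coth\frac{\gamma l}4\le\frac c\gamma. \tag{7}$$

It remains to treat the nearest line $L_j$. Restrict $x$ to an interval of length $2y_j$, and let $J$ be the concentric interval of length $6y_j$. With $\zeta=x'+iy_j$, the derivative in (5) equals
$$\operatorname{Re}\Big(\frac1{\bar\zeta-z}-\frac1{\zeta-z}\Big).$$
Outside $J$, its modulus is at most $2y_j/|x-x'|^2$. On $J$, its first term is bounded by $1/y_j$. Hence
$$\big|D_j(z)+\log|H(z-iy_j)|\big|\le c,\qquad H(z):=\exp\int_J\frac{\theta_j(x')}{x'-z}\,dx'. \tag{8}$$

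Since $0\le\theta_j<1$, both $H$ and $-1/H$ have non-negative imaginary part in the upper half-plane. They are holomorphic off $J$ and real on $\mathbb R\setminus J$. The Herglotz representation and the expansion at infinity give positive measures $\kappa_\pm$ on $J$ such that
$$H(z)^{\pm1}=1\pm\int\frac{d\kappa_\pm(x')}{x'-z},\qquad\kappa_\pm(J)=\int_J\theta_j\le6y_j .$$

By (4), (7) and (8), we have $\Theta(z)^{\pm1}\le C|H(z-iy_j)|^{\mp1}$. The integral of $1/|z-\zeta|$ over a box in $Z_n$ is at most $cy_n$, uniformly in $\zeta$. Applying this with $j=n$ and $j=n+1$ proves the first bound in (ii).

At a zero $\zeta=x+iy_j$ of $B$,
$$e^{-v(\zeta)}|r_\zeta|=\lim_{\varepsilon\downarrow0}\varepsilon\,\Theta(\zeta+i\varepsilon)\le C\kappa_-(\{x\}).$$
Summation proves the second bound. □

**Theorem 3.1** *Let $0<\gamma\le1/5$ and $y_n=e^{\gamma n}$. Suppose that $\Psi_n:\mathbb R\to\mathbb R^d$, $n_0\le n\le n_1$, are continuous and $\|\Psi_n\|_{(y_{n+2})}<\infty$. Then there are continuous $\varphi_n:\mathbb R\to\mathbb C$ such that*
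$$\Big|\sum_n\varphi_n\Big|=\Big|\sum_n\Psi_n\Big|\ \text{ on }\mathbb R,\qquad\|\varphi_n\|^2_{(y_{n-1})}\le e^{c/\gamma}\|\Psi_n\|^2_{(y_{n+2})}\ \text{ for every }n.$$
*The constant $c$ is absolute. In particular, it does not depend on $d$ or on the number of summands.*

*Proof* Suppose first that the data are regular. Take $f$ from Lemma 3.3 and put
$$g=(F\cdot F)/f=(F\cdot F)Be^{-U}/O .$$
Then $g$ is continuous, $g=\bar f$ on $\mathbb R$, and $|g|\le4e^v/\Theta$. In the sense of distributions,
$$\bar\partial f=f\,\bar\partial U+\pi\sum_\zeta r_\zeta\delta_\zeta,\qquad\bar\partial g=\frac{2F\cdot\bar\partial F}f-g\,\bar\partial U,$$
where $\delta_\zeta$ is the unit mass at $\zeta$.

On $Z_n$, we have $|\bar\partial F|\le\tau_n/h_n$. By Lemma 3.2,
$$|f\,\bar\partial U|\le C\,\Theta\,\tau_n/y_n,\qquad|\bar\partial g|\le C\,\Theta^{-1}\tau_n/y_n .$$
Assign each pole on $L_n$ to $Z_{n-1}$ or $Z_n$, according to which of $\tau_{n-1}$ and $\tau_n$ is larger there. A pole assigned to $Z_n$ then satisfies $e^v\le K\tau_n$.

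We obtain decompositions $\bar\partial f=\sum\alpha_n$ and $\bar\partial g=\sum\alpha_n'$ into measures on $Z_n$, $n_0\le n\le n_1$. The function $\tau_n$ varies by a bounded factor on a box $Q=I\times[y_n,y_{n+1}]$. Lemma 3.3 therefore gives
$$|\alpha_n|(Q)+|\alpha_n'|(Q)\le C\int_I\tau_n\,dx. \tag{9}$$
In particular, these measures are finite.

Let $\psi=f|_{\mathbb R}$ and $\omega>0$. Since $e^v\le M|z+i|^{-2}$, Lemma 3.3(ii) shows that $fe^{i\omega z}$ and $ge^{i\omega z}$ are integrable on the upper half-plane. The Cauchy–Green formula, applied with cutoffs tending to one, yields
$$\hat\psi(-\omega)=\sum_n2i\int e^{i\omega\zeta}d\alpha_n(\zeta),\qquad\hat\psi(\omega)=\sum_n\overline{2i\int e^{i\omega\zeta}d\alpha_n'(\zeta)}.$$
Define $\hat\varphi_n$ by the $n$th terms of these sums. Then $\sum\varphi_n=\psi$, which has modulus $|\Psi|$.

To estimate $\varphi_n$, take $m\in L^2(0,\infty)$ with $\|m\|=1$ and put
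$$\Phi(z)=\int_0^\infty m(\omega)e^{i\omega(z-iy_{n-1})}d\omega .$$
For $y>y_{n-1}$, Plancherel's theorem gives $\int|\Phi(x+iy)|^2dx\le2\pi$. Tile $Z_n$ by boxes. The sub-mean value property on discs of radius $h_{n-1}$ gives
$$\sum_Q\max_Q|\Phi|^2\le\frac c{\gamma y_n}.$$
By (9), $\sum_Q|\alpha_n|(Q)^2\le Cy_n\|\tau_n\|^2$. Thus
$$\Big|\int_0^\infty m(\omega)e^{y_{n-1}\omega}\hat\varphi_n(-\omega)\,d\omega\Big|=2\Big|\int\Phi\,d\alpha_n\Big|\le C\|\tau_n\|.$$
The same argument applies to $\alpha_n'$. Duality and Lemma 3.1 prove the theorem for regular data.

For general data, approximate each $\Psi_n$ in $\|\cdot\|_{(y_{n+2})}$ by real functions with smooth compactly supported Fourier transforms. Append to each approximant the coordinate $\varepsilon/(x^2+4y_{n_1+2}^2)$, with $\varepsilon\downarrow0$. The resulting data are regular. The corresponding scalar functions are bounded in $\|\cdot\|_{(y_{n-1})}$, so they converge weakly along a subsequence. Point evaluations are continuous in these norms. Hence the modulus identity and the norm bounds pass to the limit. □

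*Remark 1* Several of the tools are classical. The description of smoothness through $\bar\partial$-extensions is due to Dyn'kin (1993). The gluing in Lemma 3.2 follows Richberg (1968). Replacing a Riesz measure by unit atoms is a standard device in approximation theory (see Lyubarskii and Malinnikova 2001). The representation of $H$ is studied in Aronszajn and Donoghue (1956).

## 4 Rounding of the relaxed solution

In this section, we sum the estimates of Theorem 3.1 against the measure in Assumption 1.

**Theorem 4.1** *There is an absolute constant $A$ with the following property. Suppose that Assumption 1 holds and $0<\delta\le1$. For every positive trace-class operator $Y$, there is a filter $u\in L^2(\mathbb R;\mathbb C)$ such that*
$$|(s_\delta*u)(t)|^2=\rho_Y(t)\quad\forall t\in\mathbb R,\qquad\|u\|^2\le e^{A/\delta}\operatorname{tr}Y .$$
*In particular, $V(s_\delta)\le e^{A/\delta}V_{\rm rel}(s)$ for every mask, and the output of $u$ has exactly the robustness margin of $\sqrt{\rho_Y}$.*

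*Proof* Let $\Psi$ list the real and imaginary parts of the outputs $s*u_k$ in (1). Since $S$ is even and positive,
$$|\Psi|^2=\rho_Y,\qquad\|\Psi\|_S^2=\operatorname{tr}Y.$$
Choose $\gamma$ with $e^{4\gamma}=1+\delta$. Then $\delta/8\le\gamma\le1/5$. Define
$$w_n=w([y_{n+2},y_{n+3})),\qquad S^{(n)}(\omega)=\int_{[y_{n+2},y_{n+3})}e^{-2y|\omega|}dw(y),\qquad\hat\Psi_n=\frac{S^{(n)}}S\hat\Psi .$$
If $w_n=0$, then $\Psi_n=0$, and such indices are omitted from the sums below. Since $S^{(n)}\le w_ne^{-2y_{n+2}|\omega|}$,
$$\sum_n\frac{\|\Psi_n\|^2_{(y_{n+2})}}{w_n}\le\frac1{2\pi}\int|\hat\Psi|^2\sum_n\frac{S^{(n)}}{S^2}\,d\omega=\operatorname{tr}Y. \tag{10}$$
Since $e^{-4\gamma}y<y_{n-1}$ for $y<y_{n+3}$, we also have
$$\sum_nw_ne^{-2y_{n-1}|\omega|}\le S_\delta(\omega). \tag{11}$$

Let $\Psi^{[d]}$ consist of the first $d$ coordinates of $\sum_{|n|\le d}\Psi_n$. Theorem 3.1 gives $\psi^{[d]}=\sum\varphi_n$ with $|\psi^{[d]}|=|\Psi^{[d]}|$. By the Cauchy–Schwarz inequality, (11) and (10),
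$$\|\psi^{[d]}\|_{S_\delta}^2\le\sum_n\frac{\|\varphi_n\|^2_{(y_{n-1})}}{w_n}\le e^{8c/\delta}\operatorname{tr}Y .$$

By dominated convergence, $\|\Psi^{[d]}-\Psi\|_S\to0$. Thus $|\Psi^{[d]}(t)|^2\to\rho_Y(t)$ for every $t$. A weak subsequential limit $\psi$ of $\psi^{[d]}$ satisfies the same norm bound, and $|\psi|^2=\rho_Y$. Take $\hat u=\hat\psi/\hat s_\delta$. □

The extra bandwidth can be removed when the spectrum is doubling.

**Corollary 4.1** *Let $s\in L^2(\mathbb R)$. Suppose that*
$$c_1^{-1}S_0(|\omega|)\le S(\omega)\le c_1S_0(|\omega|),$$
*where $S_0:[0,\infty)\to(0,\infty)$ is non-increasing and $S_0(\omega)\le DS_0(2\omega)$. There is a constant $C_1$, depending only on $c_1$ and $D$, such that every positive trace-class $Y$ admits a complex filter $u$ with*
$$|s*u|^2=\rho_Y,\qquad\|u\|^2\le C_1\operatorname{tr}Y.$$
*Consequently, $V_{\rm rel}(s)\le V(s)\le C_1V_{\rm rel}(s)$ for every mask.*

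*Proof* The function $S_0$ is integrable, so it tends to zero. Outside a countable set, $S_0(\omega)=\nu((\omega,\infty))$ for a finite positive measure $\nu$ on $(0,\infty)$. Put
$$\tilde S(\omega)=\int e^{-|\omega|/\Omega}d\nu(\Omega)=\int_0^\infty e^{-r}S_0(|\omega|/r)\,dr,\qquad\omega\ne0 .$$
For $r\ge1$,
$$S_0(\omega)\le S_0(\omega/r)\le Dr^{\log_2D}S_0(\omega),$$
while $S_0(\omega/r)\le S_0(\omega)$ for $r\le1$. Thus $\tilde S$ is comparable to $S$ and satisfies Assumption 1. Also $\tilde S(\omega/2)\le D\tilde S(\omega)$. Comparable spectra give the same outputs with comparable norms, so Theorem 4.1 with $\delta=1$ proves the result. □

*Remark 2* Take $S=(1+|\omega|)^{-2m}$ with any real $m>1/2$. If real functions $f_k$ satisfy $\sum\|f_k\|^2_{H^m(\mathbb R)}<\infty$, then Corollary 4.1 expresses $\sum f_k^2$ as a sum of two squares of real $H^m(\mathbb R)$ functions. The constant in the norm bound is independent of the number of squares.

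## 5 Applications and limitations

In this section, we apply the results to cable and rational channels. We then show that monotonicity alone does not suffice.

### 5.1 Coaxial cable and Laguerre basis

The design example of Li et al. (2007) is a coaxial cable. The standard model for a cable of normalized length $\ell$ is
$$\hat s(\omega)=e^{-\ell\sqrt{i\omega}},\qquad S(\omega)=e^{-\ell\sqrt{2|\omega|}}.$$
This input has minimum phase and satisfies Assumption 1.

Write $V[\ell]$ and $V_{\rm rel}[\ell]$ for the optimal values. Both are non-decreasing in $\ell$. Stretching the spectrum by $1+\delta$ divides the length by $\sqrt{1+\delta}$. Hence, for every mask and $0<\delta\le1$,
$$V_{\rm rel}[\ell]\le V[\ell]\le e^{A/\delta}\,V_{\rm rel}[(1+\delta)\ell].$$

If $Y$ is a matrix in the first $N$ Laguerre functions, then $\rho_Y=0$ on $(-\infty,0)$, so the rounded filter is causal. Its Laguerre partial sums have no larger noise gain, and their outputs converge uniformly. Any margin strictly below the relaxed margin is therefore attained by a finite Laguerre filter, provided that $\inf\beta>0$. We do not bound the order of this filter.

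### 5.2 Rational channels

Suppose that $\hat s$ is strictly proper and rational, with no real zeros or poles. Then $S$ is comparable to $(1+|\omega|)^{-2m}$, where $m$ is the relative degree. Corollary 4.1 gives a bounded gap for this same input.

For the Butterworth spectrum $S=(1+\omega^{2m})^{-1}$, the gap is subexponential in the order:
$$V(s)\le\big(1+e^{(A+2)\sqrt m}\big)V_{\rm rel}(s).$$
Indeed, let $\Psi\ne0$ be the vector of relaxed outputs. Choose $\varepsilon>0$ so small that $\|\Psi\|_{\tilde S}\le\|\Psi\|_S$ for $\tilde S=(\varepsilon+|\omega|)^{-2m}$. Apply Theorem 4.1 to $\tilde S$ with $\delta=m^{-1/2}$. The resulting output satisfies
$$\|\psi^{(m)}\|^2\le(1+\delta)^{2m}e^{A/\delta}\|\Psi\|_S^2,\qquad\|\psi\|=\|\Psi\|\le\|\Psi\|_S,$$
which gives the claim.

*Remark 3* Complex filters are necessary. Let $s(t)=te^{-t}$ for $t\ge0$ and $s(t)=0$ otherwise, and take $\xi^\pm(t)=e^{-t^2}\sqrt{t^2+\varepsilon^2}$. The two outputs $te^{-t^2}$ and $\varepsilon e^{-t^2}$ keep $V_{\rm rel}$ bounded as $\varepsilon\to0$. A real output must equal $\pm\xi^+$, whose $H^2$ norm tends to infinity.

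### 5.3 Monotone spectra

**Theorem 5.1** *For every $0\le\delta<1$, there are inputs $s^\varepsilon$, with bounded spectra that are non-increasing functions of $|\omega|$, and corresponding masks such that $V_{\rm rel}(s^\varepsilon)$ stays bounded while $V(s^\varepsilon_\delta)\to\infty$ as $\varepsilon\to0$.*

*Proof* Put $\lambda=1+\delta$. Choose $0<a<1$ so small that
$$b:=\max\{\lambda(1+a)+2a,\ 4\lambda a\}<2 .$$
For $0<\varepsilon<1$, let $\hat s^\varepsilon$ equal $1$ on $[-a,a]$, equal $\varepsilon$ for $a<|\omega|\le1$, and vanish elsewhere. With $t_j=4^j\pi$, define
$$h(z)=\frac{\sin az}z,\qquad p(z)=\frac{\sin z}{z(z-\pi)}\prod_{j\ge1}\frac{1+iz/t_j}{1-z/t_j},\qquad p^*(z)=\overline{p(\bar z)}.$$

At most one $t_j$ lies in $(|z|/2,2|z|)$. The product over all other $j$ has modulus bounded above and below by positive absolute constants. Hence $p$ is entire and $|p(z)|\le ce^{|y|}/(1+|z|)$. So $p\in L^2(\mathbb R)$ has spectrum in $[-1,1]$.

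For large $j$, the function $h^2pp^*$ has exactly one zero in the disc $|z-it_j|<1$, and this zero is simple. On the boundary circle,
$$|h^2pp^*|\ge M^{-1}t_j^{-7}e^{2t_j}. \tag{12}$$

Take $\xi^\pm=(h^2+\varepsilon^2|p|^2)^{1/2}$. Then $V_{\rm rel}(s^\varepsilon)\le\|h\|^2+\|p\|^2$.

Suppose that $V(s^\varepsilon_\delta)$ is bounded along a sequence $\varepsilon\to0$. There are then feasible outputs $h_\varepsilon+\varepsilon q_\varepsilon$, where $h_\varepsilon$ and $q_\varepsilon$ are bounded in $L^2$ and have spectra in $[-\lambda a,\lambda a]$ and $[-\lambda,\lambda]$, respectively. They are uniformly bounded on $\mathbb R$. Along a subsequence, they converge locally uniformly to functions $h_0$ and $q_0$. Feasibility means that
$$(|h_\varepsilon|^2-h^2)+2\varepsilon\operatorname{Re}(\bar h_\varepsilon q_\varepsilon)+\varepsilon^2(|q_\varepsilon|^2-|p|^2)=0 .$$
Letting $\varepsilon\to0$ gives $|h_0|=|h|$. Dividing by $\varepsilon$ and by $\varepsilon^2$, and comparing spectra before passing to the limit, shows that

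- $\operatorname{Re}(\bar h_0q_0)$ has spectrum in $[-2\lambda a,2\lambda a]$;
- $|q_0|^2-|p|^2$ has spectrum in $[-\lambda(1+a),\lambda(1+a)]$.

The entire extension $r$ of $\operatorname{Im}(\bar h_0q_0)$ therefore satisfies
$$r^2=h^2pp^*+E,$$
where $E$ is bounded on $\mathbb R$ and has spectrum in $[-b,b]$. Thus $|E(z)|\le Me^{b|y|}$. By (12) and Rouché's theorem, $r^2$ has exactly one zero, counted with multiplicity, in $|z-it_j|<1$ for large $j$. This is impossible for a square. □

## 6 Conclusion

We have shown that the SDSIP relaxation can be rounded for non-convex modulus envelopes, with no change in the envelope or its robustness margin. For bounded completely monotone spectra, the cost is a bandwidth factor $1+\delta$ and a noise factor depending only on $\delta$. For spectra comparable to a non-increasing doubling function, the gap is bounded for the original input. We do not know whether the bandwidth factor can be removed for the coaxial cable, and the constant $A$ has not been optimized.

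## References

Aronszajn N, Donoghue WF (1956) On exponential representations of analytic functions in the upper half-plane with positive imaginary part. J Anal Math 5:321–388

Bony JM (2005) Sommes de carrés de fonctions dérivables. Bull Soc Math France 133:619–639

Davidson TN, Luo ZQ, Sturm JF (2002) Linear matrix inequality formulation of spectral mask constraints with applications to FIR filter design. IEEE Trans Signal Process 50:2702–2715

Dyn'kin EM (1993) The pseudoanalytic extension. J Anal Math 60:45–70

Evans RJ, Cantoni A, Fortmann TE (1977) Envelope-constrained filters, parts I and II. IEEE Trans Inform Theory IT-23:421–444

Heinonen J, Kilpeläinen T, Martio O (1993) Nonlinear potential theory of degenerate elliptic equations. Oxford University Press, Oxford

Li SJ, Teo KL, Yang XQ, Wu SY (2007) Robust envelope-constrained filter with orthonormal bases and semi-definite and semi-infinite programming. Optim Eng 8:299–319

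Luo ZQ, Sidiropoulos ND, Tseng P, Zhang S (2007) Approximation bounds for quadratic optimization with homogeneous quadratic constraints. SIAM J Optim 18:1–28

Lyubarskii Yu, Malinnikova E (2001) On approximation of subharmonic functions. J Anal Math 83:121–149

Richberg R (1968) Stetige streng pseudokonvexe Funktionen. Math Ann 175:257–286

Shirokov NA (1988) Analytic functions smooth up to the boundary. Lecture Notes in Mathematics, vol 1312. Springer, Berlin

Tseng CH, Teo KL, Zang Z, Cantoni A (2000) Design of robust envelope-constrained filter with orthonormal bases. IEEE Trans Signal Process 48:2881–2891

Vo B, Zang Z, Cantoni A, Teo KL (1995) Continuous-time envelope constrained filter design via orthonormal filters. IEE Proc Vis Image Signal Process 142

Wu SP, Boyd S, Vandenberghe L (1999) FIR filter design via spectral factorization and convex optimization. In: Datta BN (ed) Applied and computational control, signals, and circuits, vol 1. Birkhäuser, Boston, pp 215–245
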